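# What Goal States Cannot Reveal: Two Sharp Thresholds for Inverting the Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher et al. (2026) proved that the $Q$-values of an agent trained to reach every state of a finite MDP generically determine the transition kernel. We work out how much of this guarantee survives without genericity. With $n$ states, $m$ actions and discount factor $\gamma$, the answer changes at two thresholds. Optimal $Q$-values identify every kernel if and only if $\gamma\le 1/m$. Beyond this point, a single MDP can require exponentially accurate values at all discount factors in an interval $[\gamma_0,1)$, although it is identifiable at each of them. For $\gamma<1/\sqrt m$, the values still determine a constant fraction of the coordinates of every next-state distribution. For every $\gamma>1/\sqrt m$, we construct MDPs in which they determine only $O(n^{1-c})$ coordinates. We find the worst-case exponent up to an absolute constant factor, and show that the number falls to $\Theta(\log n)$ when actions are unrestricted. An exactly optimal agent for all goal states can therefore encode a vanishing fraction of its world model.

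## 1 Introduction

A value function summarises an environment for one task, and enough such summaries may describe the environment completely. Letcher et al. [1] make this precise for goal-conditioned reinforcement learning (GCRL). They write the Bellman equation as a linear system $MP(s,a)=Q(s,a)$, where $M$ is computed from the agent's values, and solve it for the kernel $P$ by a method they call $P$-learning. When every state is a goal, they show that $M$ is invertible for almost every kernel, and for all but finitely many discount factors. Their error bound is proportional to $\|M^+\|_1$, which they control when the policy ignores the goal.

Optimal policies do depend on the goal, and this can hide dynamics. For example, take two groups of three states, and let the three actions lead to the three states of the opposite group. At $\gamma=1/2$, a goal is worth $1$ on arrival, $1/2$ from the opposite group, and $1/4$ from the rest of its own group. A uniformly random state of *either* group is then worth $1/2$ for *every* goal. No $Q$-value distinguishes these two distributions.

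This could be a coincidence that loses one dimension at one discount factor. If so, the results of [1] should extend to a nearly complete guarantee for all MDPs. We therefore ask:

<p align="center"><i>How much of its environment must an optimal goal-reaching agent encode?</i></p>

**For exact recovery**, we prove that genericity can be dropped precisely when $m\gamma\le1$ (Theorem 1). Above this threshold, arbitrarily many worlds can share their optimal $Q$-values while differing by a constant at every state-action pair.

**For approximate values**, we show that a generic discount factor does not help. One fixed MDP requires accuracy $e^{-\Omega(n)}$ throughout an interval of discount factors (Theorem 2). The lower bound in [1] amplifies errors only by a constant.

**For partial recovery**, we locate a second threshold at $m\gamma^2=1$. Below it, $M$ always has rank $\Omega(n)$, and above it the rank can be polynomially smaller (Theorem 3). We then bound the extent of this collapse from both sides (Theorem 4).

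Both thresholds are sharp for every $m\ge2$, and customary discount factors lie well above them. Section 5 discusses earlier work, and the appendices contain the proofs.

## 2 Background

**Goal states.** We consider MDPs with $n=|\mathcal S|$ states, $m=|\mathcal A|\ge2$ actions and discount factor $\gamma\in(0,1)$. The goals are $\mathcal G=\mathcal S$, with rewards $r(s,g)=\delta_{sg}$ collected on entering a state. For a goal-conditioned policy $\pi$, let $M^\pi(g,s)=\delta_{sg}+\gamma V^\pi(s,g)$. Viewing $P(s,a)$ and $Q^\pi(s,a)$ as vectors in $\mathbb R^n$, the Bellman equations are

$$Q^\pi(s,a)=M^\pi P(s,a),\qquad M^\pi(g,s)=\delta_{sg}+\gamma\sum_a\pi(a\mid s,g)\,Q^\pi(s,a,g).\tag{1}$$

The optimal pair $(Q^\star,M^\star)$ is the unique solution of (1) with the average over $a$ replaced by a maximum.

**Hitting times.** Let $Z^\pi(g,s)=\mathbb E[\gamma^{T_g}\mid s_0=s]$, where $T_g\ge0$ is the time of the first visit to $g$ under $\pi_g$. Then $M^\pi(g,s)=M^\pi(g,g)Z^\pi(g,s)$ and $M^\pi(g,g)\ge1$, so the two matrices have the same null space. Write $Z(g,\nu)=\sum_s\nu(s)Z(g,s)$. The optimal matrix $Z^\star$ is the unique solution of

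$$Z(g,g)=1,\qquad Z(g,s)=\gamma\max_a Z(g,P(s,a))\quad(s\ne g).\tag{2}$$

If episodes terminate upon arrival, $Z$ takes the place of $M$, so our rank bounds cover both conventions.

**Rank as information.** By (1), a kernel $P'$ has the same optimal $Q$-values as $P$ if and only if $M^\star P'(s,a)=M^\star P(s,a)$ for all $s,a$. The agent thus records exactly $\operatorname{rank}M^\star$ linear coordinates of each next-state distribution. Correspondingly, tabular $P$-learning from an initial guess $P_0$ ends with error $(I-M^+M)(P_0-P)$ [1, §3]. It corrects the guess in $\operatorname{rank}M$ directions and leaves the others unchanged. Our object of study is

$$\rho(n,m,\gamma)=\min_P\ \operatorname{rank}M^\star .$$

## 3 Menus and Resets

Choosing among $k$ options takes about $\log_m k$ steps, and so costs a discount of about $k^{-\beta}$, where

$$\beta=\frac{\log(1/\gamma)}{\log m}.$$

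The two thresholds are $\beta=1$ and $\beta=1/2$.

**Menus.** Most of our MDPs contain an absorbing sink $\bot$. A *move* is a nonnegative combination of states of total mass at most one, with the missing mass sent to $\bot$. For instance, $\frac12x$ reaches $x$ with probability $\frac12$. The *value* of a move $\nu$ for a goal $g\neq\bot$ is $Z^\star(g,\nu)$. Unspecified actions lead to $\bot$.

A *menu* of moves $\nu_1,\dots,\nu_k$, with $k\ge2$, is a complete $m$-ary tree of new states with $\lceil\log_mk\rceil$ levels, whose bottom actions play these moves. It has fewer than $2k$ states. For a goal $g\ne\bot$ outside the tree, its root has value

$$\lambda_k\max_iZ^\star(g,\nu_i),\qquad\text{where }\lambda_k=\gamma^{\lceil\log_mk\rceil}\ge\gamma k^{-\beta}.$$

**Resets.** To turn null vectors into indistinguishable worlds, we mix a fixed distribution into every transition. This is known to act like a smaller discount factor [14]. We need the following explicit form.

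**Lemma 1 (Resets).** *Let $\alpha\in(0,1)$, and let $(Q,M)$ be optimal for $P$ at discount $(1-\alpha)\gamma$. For $\nu\in\Delta(\mathcal S)$, the kernel $P_\nu(s,a)=(1-\alpha)P(s,a)+\alpha\nu$ has the following optimal values at discount $\gamma$:*

$$M_\nu=M\Big(I+\frac{\alpha\gamma}{1-\gamma}\nu\mathbf 1^\top\Big),\qquad Q_\nu(s,a)=(1-\alpha)Q(s,a)+\frac{\alpha}{1-\gamma}M\nu .$$

*In particular, $\operatorname{rank}M_\nu=\operatorname{rank}M$, and the optimal policies do not depend on $\nu$.*

It will also be enough to build examples of selected sizes.

**Lemma 2 (Sizes).** *Fix $m,\gamma$ and $\vartheta>0$. Suppose $\rho(n,m,\gamma)=O(n^\vartheta)$ along a sequence $n_k\to\infty$ with $n_{k+1}=O(n_k)$. Then the same bound holds for all $n$.*

## 4 Theoretical Results

**Notation.** We set $\theta=\max\{2\beta,1/m\}$. For matrices, $\|\cdot\|_1$ is the operator norm on $\ell_1$. Unless stated otherwise, $n\to\infty$ and constants may depend on $m$ and $\gamma$.

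**Table 1.** Worst-case number of coordinates of $P(s,a)$ recorded by optimal $Q$-values, for large $n$.

| Regime | Lower bound on $\rho$ | Upper bound on $\rho$ | Result |
|---|---|---|---|
| $\gamma\le1/m$ | $n$ | $n$ | Thm 1a |
| $1/m<\gamma<1/\sqrt m$ | $(1-m\gamma^2)n$ | $(1-c)n$ | Thms 3a, 1b |
| $\gamma>1/\sqrt m$ | $n^{\theta-o(1)}$ | $O\big(n^{\min\{5/(6-2\beta),\,40\theta\}}\big)$ | Thms 3b, 4a |
| $m\ge n$, any fixed $\gamma$ | $\Omega(\log n)$ | $O(\log n)$ | Thm 4b |

### 4.1 The First Threshold

**Theorem 1 (Exact Recovery).** *Fix $m\ge2$ and $\gamma\in(0,1)$.*

*(a) If $m\gamma\le1$, then $M^\star$ is invertible for every kernel, so $Q^\star$ determines $P$. If $m\gamma<1$, then $\|(M^\pi)^{-1}\|_1\le1/(1-m\gamma)$ for every policy $\pi$, and any two kernels satisfy*

$$\max_{s,a}\|P(s,a)-P'(s,a)\|_1\le\frac{1+m\gamma}{1-m\gamma}\,\max_{s,a}\|Q^\star_P(s,a)-Q^\star_{P'}(s,a)\|_1 .$$

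*(b) If $m\gamma>1$, let $0<\alpha<1-1/(m\gamma)$ and $K\ge2$. There are $K$ kernels on a common finite state space with identical $Q^\star$, any two of which are at total variation distance $\alpha$ at every $(s,a)$.*

With four actions and $\gamma=0.99$, as in the gridworld experiments of [1], part (b) allows $\alpha=0.74$. Disjoint copies of the example give the bound $(1-c)n$ in Table 1.

*Can a generic discount factor avoid the problem?* For a fixed kernel, only finitely many discount factors make $M^\star$ singular [1]. The next example has no such discount factors, and extraction is still exponentially unstable.

**Theorem 2 (Approximate Values).** *Fix $m\ge2$ and $\gamma_0\in(1/m,1)$. There is $c>0$ and, for infinitely many $n$, an $n$-state kernel $P$ with the following property. For every $\gamma\in[\gamma_0,1)$, the matrix $M^\star$ is invertible, but some kernel $P'$ with the same optimal policies satisfies, at every $(s,a)$,*

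$$\|P(s,a)-P'(s,a)\|_1\ge c,\qquad\|Q^\star_P(s,a)-Q^\star_{P'}(s,a)\|_1\le\frac{e^{-cn}}{1-\gamma}.$$

Given values of this accuracy, every estimator therefore has worst-case error at least $c/2$. The MDP is simple: two multi-lane roads on which the agent chooses its next lane, with occasional resets. With $m=4$, $\gamma=0.99$ and $n=240$, the kernels differ by more than $0.06$ in every row while their $Q$-values differ by less than $2\cdot10^{-11}$.

### 4.2 The Second Threshold

**Theorem 3 (Partial Recovery).** *Fix $m\ge2$ and $\gamma\in(0,1)$.*

*(a) If $m\gamma^2<1$, then $\operatorname{rank}M^\pi\ge(1-m\gamma^2)n$ for every kernel and every policy.*

*(b) If $m\gamma^2>1$, then $\rho(n,m,\gamma)=O(n^{5/(6-2\beta)})$, and this exponent is less than one.*

The location of the threshold has a short explanation. A matrix with unit diagonal can have rank $o(n)$ only if its columns have large Euclidean norm on average. A state can offer $k$ goals at value about $k^{-\beta}$ each, which contributes $k^{1-2\beta}$ to the squared norm. The work in part (b) lies in making these values cancel exactly, using only $o(n)$ states for the menus.

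*How far can the rank fall?* There are two obstructions. One comes from discounting. The other is algebraic, and persists as $\gamma\to1$. Together they determine the exponent up to an absolute constant.

**Theorem 4 (Extent of the Collapse).**

*(a) If $m\gamma^2>1$, then $n^{\theta-o(1)}\le\rho(n,m,\gamma)\le O(n^{40\theta})$.*

*(b) If $m\ge n$, then $\rho(n,m,\gamma)=\Theta(\log n)$ for every $\gamma\in(0,1)$, with constants depending only on $\gamma$.*

In particular, for any $\gamma$ and any $\varepsilon>0$, a constant number of actions allows rank $O(n^\varepsilon)$. The construction for (a) must also cancel the columns of the states that do the routing. It does so with a small auxiliary network in which the optimal agent reports its goal truthfully.

Low rank need not rule out identification when transitions are sparse, since nonnegativity adds constraints. Resets remove this possibility.

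**Corollary 1 (Value Equivalence).** *If $m\gamma^2>1$, there is $c>0$ and, for every $n$, a strictly positive kernel $P$ such that the kernels sharing its optimal $Q$-values form a convex set of dimension $(1-O(n^{-c}))\,mn(n-1)$.*

The space of all kernels has dimension $mn(n-1)$.

## 5 Related Work

**World models from values.** Value equivalence is due to Grimm et al. [2], and Adamczyk [3] recovers deterministic dynamics from values. The closest work is [1], whose formulation we use throughout. Its Appendix C.5 gives a singular three-state example, with a suboptimal policy at one discount factor. The null vector there does not sum to zero, so the kernel remains identifiable. To our knowledge, neither threshold nor any sublinear bound on $\rho$ was previously known.

**World models from behaviour.** Richens et al. [4] and Cifuentes [5] extract dynamics from policies for temporally extended goals. Batra [6] shows that optimal actions for all state-action rewards leave a $1/m$ fraction of the dimensions of a positive kernel undetermined. By Corollary 1, exact values for all goal states can leave a $1-o(1)$ fraction.

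**Successor measures.** For a policy that ignores the goal, $M^\pi$ is a resolvent and is always invertible [7, 1]. Dubail et al. [8] observe that it is not even approximately low-rank. The collapse in Theorems 3 and 4 is therefore caused by conditioning the policy on the goal.

**Distance matrices.** For deterministic dynamics, $Z^\star(g,s)=\gamma^{\operatorname{dist}(s,g)}$ is the matrix underlying metric magnitude [9], also called the exponential distance matrix [10]. For graphs, Leinster [9] proves invertibility when $\gamma<1/(n-1)$ and gives a singular complete bipartite example. Our opening example and Theorem 1(b) build on that phenomenon.

**Techniques.** The trace bound on rank and the use of nearly orthogonal vectors are standard; see Alon [11]. Theorem 2 uses the familiar instability of Toeplitz matrices whose symbol vanishes inside the unit disc [12]. Theorem 3(b) uses the spectrum of net graphs [13]. Theorem 4(a) uses prime fingerprints [15] and an incentive argument in the spirit of rational proofs [16]. The condition $m\gamma^2=1$ has the form of the Kesten–Stigum threshold [17], although we use no result from that theory.

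## 6 Conclusion

Optimal values for all goal states always determine the kernel when $\gamma\le1/m$, and always determine a constant fraction of it when $\gamma<1/\sqrt m$. Neither threshold can be raised. Extending the guarantees of [1] to every MDP at practical discount factors thus requires other rewards or prior knowledge of the dynamics.

**Limitations.** Our results are worst-case and concern indicator goals. Exactly singular kernels form a null set [1], and the constants in Theorem 4(a) are large. We have not optimised the factor $40$. At $m\gamma^2=1$ we obtain only $\rho\ge n^{1-o(1)}$.

**Future Work.** The exact exponent of $\rho$ above the second threshold remains open, as does the limit of $\rho/n$ between the thresholds. It would also be useful to identify which properties of physical environments exclude our constructions.

## A Proofs for Menus and Resets

**Proof of Lemma 1.** Direct multiplication gives $M_\nu P_\nu(s,a)=Q_\nu(s,a)$. Moreover,

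$$\delta_{sg}+\gamma\max_aQ_\nu(s,a,g)=M(g,s)+\tfrac{\alpha\gamma}{1-\gamma}(M\nu)(g)=M_\nu(g,s),$$

so the pair solves the optimality equations. The factor multiplying $M$ has determinant $1+\alpha\gamma/(1-\gamma)>0$. Finally, $Q_\nu$ and $Q$ have the same maximising actions. ∎

**Proof of Lemma 2.** Disjoint unions of MDPs show that $\rho$ is subadditive in $n$. There is a constant $C$ such that every large $n$ admits some $n_k\in[n/C,n]$. Split off $n_k$ states and repeat until a bounded number remain. The remainders decrease geometrically, so the ranks sum to $O(n^\vartheta)$. ∎

## B Proofs for the First Threshold

### B.1 Proof of Theorem 1(a)

**(i) Inverse bound.** Let $M=M^\pi$ and $\xi\in\mathbb R^n$. Write $\xi^\pm\ge0$ for the positive and negative parts of $\xi$. Put $u^\pm=M^\top\xi^\pm\ge0$, and let $U$ be the largest entry of $u^+$ and $u^-$. Since $M\ge0$ and $M(s,s)\ge1$, we have $\|\xi\|_\infty\le U$.

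If $\xi^-(s)=0$, then bounding each $\pi(a\mid s,g)$ by $1$ in (1) gives

$$u^-(s)\le\gamma\sum_a\sum_g\xi^-(g)Q(s,a,g)=\gamma\sum_a\langle P(s,a),u^-\rangle\le m\gamma U.\tag{3}$$

The same holds for $u^+$ if $\xi^+(s)=0$. One of these cases applies at each state, so $\min\{u^+(s),u^-(s)\}\le m\gamma U$ for every $s$. As $u^+-u^-=M^\top\xi$, it follows that $U\le m\gamma U+\|M^\top\xi\|_\infty$. For $m\gamma<1$ we obtain

$$\|\xi\|_\infty\le\frac{\|M^\top\xi\|_\infty}{1-m\gamma},$$

which is the claimed bound by duality.

**(ii) Stability.** Let $(Q,M)$ and $(Q',M')$ be optimal for $P$ and $P'$, and let $\varepsilon=\max_{s,a}\|Q(s,a)-Q'(s,a)\|_1$. Equation (1) gives $\|M-M'\|_1\le m\gamma\varepsilon$. Now apply (i) to

$$M\big(P(s,a)-P'(s,a)\big)=Q(s,a)-Q'(s,a)-(M-M')P'(s,a).$$

**(iii) The case $m\gamma=1$.** Let $M=M^\star$, and suppose $M^\top\xi=0$ with $\xi\ne0$. Then $u^+=u^-=:u$ has maximum $U>0$. At a maximiser, (3) or its analogue for $u^+$ is tight, so all successors are maximisers too. The set of maximisers thus contains a minimal nonempty set $C$ closed under all actions.

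For $s\in C$, minimality gives $M(g,s)>0$ exactly when $g\in C$. Since $u^\pm>0$ on $C$, there are $s,g\in C$ with $\xi(s)>0>\xi(g)$. All $m\ge2$ numbers $Q(s,a,g)$ are positive, so their maximum is less than their sum. The first inequality in (3) is then strict, contradicting $u(s)=U$. ∎

### B.2 Proof of Theorem 1(b)

Work at discount $\gamma'=(1-\alpha)\gamma>1/m$, for which $\beta<1$. Take $K$ groups of $N$ *core* states, and let $\tau=1/(N-1)$ and $k=(K-1)N$. Each core state has a private menu of the $k$ states in the other groups. Its first action enters this menu with probability $\tau/(\gamma'\lambda_k)$, and its other actions lead to $\bot$. This probability is $O(N^{\beta-1})$, hence at most one for large $N$.

Each passage through a menu multiplies the value by $\tau$. Between distinct core states, $Z^\star$ therefore equals $\tau$ across groups and $\tau^2$ within a group. Let $\nu_j$ be uniform on group $j$. We check that $Z^\star(g,\nu_j)$ is independent of $j$ for every goal.

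- If $g$ is a core state outside group $j$, the value is $\tau$. Inside group $j$, it is $(1+(N-1)\tau^2)/N=\tau$.
- If $g$ lies in the menu of $x$, every trajectory from the core to $g$ visits $x$. The value is then $Z^\star(g,x)Z^\star(x,\nu_j)=\tau Z^\star(g,x)$.
- If $g=\bot$, the value is $\gamma'$.

By Lemma 1, the kernels $P_{\nu_1},\dots,P_{\nu_K}$ have identical optimal $Q$-values at discount $\gamma$. Their rows differ by $\alpha(\nu_i-\nu_j)$, and the $\nu_j$ have disjoint supports. ∎

### B.3 Proof of Theorem 2

**(i) The MDP.** Choose $\alpha\in(0,1)$ with $(1-\alpha)\gamma_0m>1$. Then choose $k$ so that, with $N=m^k$,

$$\kappa_0:=(N-1)\big((1-\alpha)\gamma_0\big)^k>1 .$$

A *road* has layers $0,\dots,L$ of $N$ states each. Every state in a layer $l<L$ is the root of a private menu of the states in layer $l+1$. The states in layer $L$ are absorbing, and no sink is needed.

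Take two disjoint roads, so $n\le2N^2(L+1)$. Let $\nu$ give mass $\kappa_0^{l-L}/C$ to each state in layer $l$ of either road. The normalising constant satisfies $2N\le C\le2N/(1-1/\kappa_0)$. Our kernel is the reset kernel $P_\nu$, which does not depend on $\gamma$.

**(ii) An almost null vector.** Fix $\gamma\ge\gamma_0$. Let $M,Z$ be the optimal matrices of the roads at discount $(1-\alpha)\gamma$. In a topological order, $M$ is triangular with positive diagonal, so $M_\nu$ is invertible by Lemma 1.

Put $\tau=((1-\alpha)\gamma)^k$ and $\kappa=(N-1)\tau\ge\kappa_0$. Define

$$c_0=1,\qquad c_l=-N\tau(-\kappa)^{l-1}\quad(l\ge1).$$

Let $\xi$ equal $c_l$ on layer $l$ of the first road, $-c_l$ on layer $l$ of the second, and zero elsewhere.

For a goal $g$ in layer $l\ge1$ of the first road, $(Z\xi)(g)=c_l+NS_l$, where $S_l=\sum_{j<l}\tau^{l-j}c_j$. We have $S_1=\tau$ and $S_{l+1}=\tau(S_l+c_l)$. Induction gives $S_l=\tau(-\kappa)^{l-1}$, and so $(Z\xi)(g)=0$. The second road is symmetric.

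For $g$ in the menu rooted at $x$, we have $(Z\xi)(g)=Z(g,x)(Z\xi)(x)$. Thus $M\xi$ is supported on the menus of layer $0$, which contain at most $2N^2$ states. There $M(g,g)=1$ and $|(Z\xi)(g)|\le1$. Hence $\|M\xi\|_1\le2N^2$.

**(iii) The second world.** Since $N\tau\ge\kappa$, we have $|c_L|\ge\kappa_0^L$ and $|c_l/c_L|\le\kappa_0^{l-L}$ for all $l$. The entries of $\xi$ sum to zero. It follows that $\nu'=\nu+\xi/(C|c_L|)$ is a probability distribution. Layer $L$ alone gives $\|\nu-\nu'\|_1\ge2N/C\ge1-1/\kappa_0$.

By Lemma 1, $P_\nu$ and $P_{\nu'}$ have the same optimal policies, and at every $(s,a)$,

$$\|P_\nu(s,a)-P_{\nu'}(s,a)\|_1\ge\alpha\Big(1-\frac1{\kappa_0}\Big),\qquad\|Q_\nu(s,a)-Q_{\nu'}(s,a)\|_1\le\frac{\alpha N\kappa_0^{-L}}{1-\gamma}.$$

Since $L=\Omega(n)$, the theorem follows. The numerical example takes $m=4$, $\gamma_0=0.99$, $\alpha=0.1$, $k=1$ and $L=29$, for which $\kappa_0=2.673$. ∎

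## C Proofs for the Second Threshold

### C.1 Lower Bounds

**Proposition 1 (Rank Lower Bounds).** *The following hold in every finite MDP.*

*(a) If $p\ge2$ and $m\gamma^p<1$, then $\operatorname{rank}M^\pi\ge((1-m\gamma^p)n)^{2/p}$ for every $\pi$.*

*(b) $\operatorname{rank}M^\star\ge n^{1/m}$.*

*(c) $\operatorname{rank}M^\pi\ge\log n/\log(1+2/(1-\gamma))$ for every $\pi$.*

Taking $p=2$ proves Theorem 3(a). When $\beta\le1/2$, letting $p$ decrease to $1/\beta$ gives $\rho\ge n^{2\beta-o(1)}$. Together with (b) and (c), this proves the lower bounds in Theorem 4.

*Proof.* **Part (a).** Write $Z=Z^\pi$ and $F=\max_s\sum_gZ(g,s)^p$. For $g\ne s$ we have $Z(g,s)\le\gamma\max_aZ(g,P(s,a))$. Jensen's inequality then gives

$$Z(g,s)^p\le\gamma^p\sum_a\sum_{s'}P(s'\mid s,a)Z(g,s')^p .$$

Summing over $g$ yields $F\le1+m\gamma^pF$, so $F\le1/(1-m\gamma^p)$. By Hölder's inequality, $\|Z\|_{\mathrm{Fr}}^2\le n^{2-2/p}F^{2/p}$. The trace is at most the sum of the singular values, so

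$$n^2=(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\,\|Z\|_{\mathrm{Fr}}^2 .$$

Combining these bounds proves the claim.

**Part (b).** The matrix $U_a(g,s)=M^\star(g,s)-\gamma Q^\star(s,a,g)$ has its columns in the column space of $M^\star$. Its diagonal entries are at least $1$, and an off-diagonal entry vanishes whenever $a$ is optimal. The entrywise product of the $m$ matrices $U_a$ is therefore diagonal and invertible. Rank is submultiplicative under entrywise products, so $n\le(\operatorname{rank}M^\star)^m$.

**Part (c).** The columns of $Z^\pi$ lie in the unit $\ell_\infty$ ball and are pairwise at distance at least $1-\gamma$. Comparing volumes within their span gives $n\le(1+2/(1-\gamma))^{\operatorname{rank}Z^\pi}$. ∎

In the next two constructions we propose a matrix $Z$ on a core $X\subset\mathcal S$. The other states form an acyclic network, apart from the loop at $\bot$. Equation (2) extends each proposed row to those states, so it suffices to verify (2) on $X$. The full matrix then has rank at most $\operatorname{rank}Z+2|\mathcal S\setminus X|$.

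### C.2 Proof of Theorem 3(b)

Here $\beta<1/2$. Let $p$ be a large power of two, and let $t$ be the least power of two such that

$$t^{3-\beta}\ge16\gamma^{-4}p^{1+3\beta}.\tag{4}$$

Since $1+3\beta<3-\beta$, we have $t=o(p)$. Also $tp^3=O(p^{10/(3-\beta)})$.

**(i) A low-rank target.** Fix $t$ directions in the plane $Y=\mathbb F_p^2$. Below, *line* means a line in one of these directions. Let $B(y,y')=1$ if $y$ and $y'$ lie on a common line, which includes $y=y'$, and let $B(y,y')=0$ otherwise.

Let $\mathcal N\subset\mathbb R^Y$ consist of the vectors that sum to zero on every line. Its codimension is at most $tp$, and the all-ones matrix $J$ vanishes on it. The $t$ lines through a point meet only at that point, so $B$ acts on $\mathcal N$ as multiplication by $-(t-1)$.

Take $X=Y\times Y$ and $\varepsilon=1/((t-1)^2+2)\le2/t^2$. We propose $Z(g,g)=1$ and

$$Z(g,s)=\varepsilon\big(1+\max\{B(g_1,s_1),B(g_2,s_2)\}\big)\qquad(g\ne s).$$

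Equivalently,

$$Z=(1-2\varepsilon)I+\varepsilon\,(J\otimes J+B\otimes J+J\otimes B-B\otimes B).$$

On $\mathcal N\otimes\mathcal N$, this matrix acts as $1-2\varepsilon-\varepsilon(t-1)^2=0$. Hence $\operatorname{rank}Z\le2tp^3$.

**(ii) Random blocks.** For $i\in\{1,2\}$ and $y\in Y$, cut the fibre $\{x\in X:x_i=y\}$ into $tp$ blocks of size $p/t$. Distinct states in a block have $Z=2\varepsilon$. The uniform move on a block therefore has the same value

$$v=\frac{1+2\varepsilon(p/t-1)}{p/t}\ge\frac tp$$

for every goal in that block. For all other goals in $X$, its value is at most $2\varepsilon$.

Put $\Lambda=\lambda_{t+p}\lambda_p\lambda_{tp}\ge\frac12\gamma^3(tp^3)^{-\beta}$. By (4),

$$\gamma\Lambda v\ge\tfrac12\gamma^4t^{1-\beta}p^{-1-3\beta}\ge8/t^2\ge4\varepsilon.\tag{5}$$

In particular, $2\varepsilon\le v/2$.

**(iii) Realisation.** For each $i\in\{1,2\}$, we add three layers of menus, identifying each menu with its root.

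- $F_i(y)$ offers the uniform moves on the $tp$ blocks of the fibre over $y$. Its value is $\lambda_{tp}v$ if $g_i=y$, and at most half of this otherwise.
- For a line $\ell$, $G_i(\ell)$ offers the $p$ states $F_i(y)$ with $y\in\ell$. Its value is $\lambda_p\lambda_{tp}v$ if $g_i\in\ell$, and at most half of this otherwise.
- $H_i(y)$ offers $G_i(\ell)$ for the $t$ lines through $y$. It also offers $\frac12G_i(\ell)$ for the $p$ lines in the first direction. These lines cover $Y$, so its value is exactly $\frac12\Lambda v\,(1+B(g_i,y))$.

At $s\in X$, let action $i\in\{1,2\}$ lead to $H_i(s_i)$ with probability $2\varepsilon/(\gamma\Lambda v)$, which is at most one by (5). After discounting, this action is worth $\varepsilon(1+B(g_i,s_i))$. Maximising over $i$ verifies (2).

**(iv) Counting.** The menus contain $O(p^2\cdot tp+tp\cdot p+p^2\cdot p)=O(tp^3)$ states. Thus $n=(1+o(1))p^4$ and

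$$\operatorname{rank}M^\star=O(tp^3)=O(n^{5/(6-2\beta)}).$$

Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Choose $\alpha>0$ with $m(1-\alpha)^2\gamma^2>1$. Apply Theorem 3(b) at discount $(1-\alpha)\gamma$, and then Lemma 1 with uniform $\nu$. This gives a positive kernel with $\operatorname{rank}M^\star=O(n^{1-c})$. Each of its $mn$ rows can be perturbed independently within $\ker M^\star\cap\mathbf 1^\perp$ without changing $Q^\star$. That space has dimension at least $n-1-\operatorname{rank}M^\star$. ∎

### C.3 Proof of Theorem 4(b)

Let $|X|=n-1$, $\varepsilon=\gamma(1-\gamma)/2$ and $D=\lceil4\varepsilon^{-2}\log n\rceil$. Draw $u_s$ independently and uniformly from $\{\pm D^{-1/2}\}^D$ for each $s\in X$. By Hoeffding's inequality and a union bound, with positive probability $|\langle u_g,u_s\rangle|\le\varepsilon$ for all $g\ne s$. Fix such vectors.

With $c=\gamma(1+\gamma)/2$, we propose $Z(g,s)=c+(1-c)\langle u_g,u_s\rangle$. This matrix has unit diagonal, off-diagonal entries in $[\gamma^2,\gamma]$, and rank at most $D+1$.

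At $s\in X$, include for each $x\in X\setminus\{s\}$ an action that reaches $x$ with probability $Z(x,s)/\gamma$. For a goal $g\ne s$, its discounted value is $Z(x,s)Z(g,x)$. This equals $Z(g,s)$ when $x=g$, and is at most $\gamma^2\le Z(g,s)$ otherwise. Hence (2) holds and $\operatorname{rank}M^\star\le D+3$. The lower bound is Proposition 1(c). ∎

## D Proof of Theorem 4(a)

It remains to prove the upper bound, and we may assume $\theta<1/40$. We first build a tree of words in which goals are reached by spelling them. We then add actions that complete its sparse value matrix to a low-rank one.

**(i) Parameters.** Put $b=\lfloor m/2\rfloor\ge20$ and $d=\lfloor1/(8\theta)\rfloor\ge5$. Then

$$m\le b^{5/4},\qquad d\le m/8\le b-2,\qquad 8\theta\le1/d\le9.6\,\theta .$$

For a large integer $k$, let $L=(b-2)k+1$ and $N=b^L$. Define

$$\eta=\tfrac12\gamma^{3L+k+1},\quad\zeta=\eta\gamma^{2L},\quad v=\eta\gamma^{L+1},\quad\mu=\tfrac12(1-\gamma)\gamma^k,\quad\omega=\mu^bv .$$

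Since $\gamma^L=m^{-\beta L}\ge N^{-5\theta/8}$ and $(b+2)k\le2L$, we have $\zeta\omega=\Omega(\gamma^{11L})=\Omega(N^{-7\theta})$.

Let $\mathcal P$ be the set of primes in $(N^{1/d},2N^{1/d}]$, and let $q=|\mathcal P|$. The prime number theorem gives $q\ge N^{8\theta-o(1)}$. For large $k$, it follows that

$$q\ge\frac{4d}{\gamma\zeta\omega}.\tag{6}$$

Two distinct integers in $[0,N)$ are congruent modulo at most $d-1$ primes of $\mathcal P$.

**(ii) Words and jumps.** Let $X=\{1,\dots,N-1\}$. We identify each integer with its base-$b$ word, which has a nonzero first digit and length $|x|\le L$. We write $s\preceq x$ when $s$ is a prefix of $x$.

Split a word as $x=c\,u_1\cdots u_{b-2}$. Here $c$ is the first digit, and the blocks $u_j$ have length $k$, except that trailing blocks may be short or empty. For each nonzero digit $i\ne c$, let $j=j(i,c)\in\{1,\dots,b-2\}$ be the residue of $i-c$ modulo $b-1$. Define

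$$E_i(x)=i\;0^{L-|x|}\;c\;u_j\;u_1\cdots u_{j-1}u_{j+1}\cdots u_{b-2}.$$

This word has length $L+1$ and determines $(i,x)$. Indeed, its initial digits reveal $i$, $|x|$ and $c$, after which the blocks can be put back in order.

Each $s\in X$ has $b$ *digit actions*:

- If $|s|<L$, digit $a$ leads to the word $sa$.
- If $|s|=L$ and $sa=E_i(x)$, it leads to $x$ with probability $\eta$. We call this a *jump*.
- Otherwise it leads to $\bot$.

A word of the form $i0^e$ with $e\ge0$ is *bare*. Every non-bare word also has $d$ *test actions*, defined in step (v). For now we need only that each test leads to $\bot$ with probability $1-\zeta$. In total we use $b+d\le m$ actions.

**(iii) Coarse values.** Fix a *long* goal, meaning $g\in X$ with $|g|\ge k+2$, and let $c$ be its first digit. Write $Z=Z^\star$. Let $F(s)\le\zeta$ be $\gamma$ times the best value of a test at $s$, with $F(s)=0$ if $s$ is bare.

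A path of digit actions has *weight* $\gamma^{\#\text{steps}}\eta^{\#\text{jumps}}$. Each digit action has at most one successor other than $\bot$. Unrolling (2) therefore shows that $Z(g,s)$ is the supremum of two kinds of terms: the weights of paths from $s$ to $g$, and the weights of paths from $s$ to some $x\neq g$ multiplied by $F(x)$.

Let $A(s)$ be the largest weight of a path from $s$ to $g$ with at most one jump, or zero if there is none. Such paths have at most $2L$ steps, so their weight is at least $\zeta$. Paths with more jumps have weight at most $\eta^2\le\zeta$. Hence

$$Z(g,s)=A(s)\ \text{ if }A(s)>0,\qquad Z(g,s)\le\zeta\ \text{ otherwise}.\tag{7}$$

A jump changes the first digit, and no other step does. So, for $s$ with first digit $i$, the paths to $g$ with at most one jump are as follows.

- If $i=c$, there is one exactly when $s\preceq g$. Its weight is $\gamma^{|g|-|s|}$.
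- If $i\ne c$, there is one for each nonempty $x\preceq g$ with $s\preceq E_i(x)$. Its weight is $v\gamma^{|g|-|x|-|s|}$.

For $w\in X$, the *bet on $w$* is the move that reaches $w$ with probability $\gamma^{|w|}$. By (7) and $\zeta\le\gamma v$, its value is

$$\begin{cases}\gamma^{|g|}&\text{if }w\preceq g,\\ v&\text{if }w\preceq E_i(g)\text{ for some }i\ne c,\\ \text{at most }\gamma v&\text{otherwise.}\end{cases}\tag{8}$$

Note also that $v\le\gamma\cdot\gamma^{|g|}$.

**(iv) Asking the agent for its goal.** Call $\phi:\{\text{long words}\}\to[0,1]$ *$p$-simple* if $\phi(g)$ depends only on three things: the first digit of $g$, its length, and the residue modulo $p$ of an integer affine form in its digits. The coefficients of the form may depend on the first digit and the length.

**Lemma 3 (Truthful Reporting).** *For every $p$-simple $\phi$, there is a network of $O(Lpb^k)$ new states whose entrance has value $W(g)+\omega\phi(g)$ for every long goal $g$. Here $W(g)\ge\frac12\gamma^{k+L}$ depends only on $|g|$, and not on $\phi$ or $p$.*

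*Proof.* The network asks $b$ questions, and attaches a bet to each answer.

1. It asks for the first digit. The answer $\hat c$ carries the bet on the word $\hat c$.
2. It asks for the length. The answer $\hat\ell\in\{k+2,\dots,L\}$ carries the bet on $i\,0^{L-\hat\ell}\,\hat c$, where $j(i,\hat c)=1$.
3. For $j=1,\dots,b-2$, it asks for the $j$th block, whose length is determined by $\hat\ell$. The answer $y$ carries the bet on $i\,0^{L-\hat\ell}\,\hat c\,y$, where $j(i,\hat c)=j$.

All these words have length at most $L$, so they are states.

Each question has at most $b^k$ answers for large $k$. We implement it as a $b$-ary tree with exactly $k$ levels. An answer plays its bet with probability $\frac12$ and continues with probability $\frac12(1-\gamma)$. After the last question, continuing means playing the bet from question 2 with probability $\phi(\hat g)$, where $\hat g$ is the reported word.

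The network needs to remember only the question number, $\hat c$, $\hat\ell$ and a running residue modulo $p$. This gives the stated size.

Suppose all earlier answers were true, and let $v'$ be the value of the bet attached to the true answer now. By (8), $v'=\gamma^{|g|}$ at the first question and $v'=v$ afterwards. Again by (8), a false answer carries a bet worth at most $\gamma v'$.

Every later bet is worth at most $v'$. At the first question this holds for all bets. At later questions it holds because, once $\hat c=c$, all remaining bets are on words that do not begin with $c$. A false answer is thus worth at most

$$\tfrac12\gamma v'+\tfrac12(1-\gamma)v'=\tfrac12v',$$

whereas the true answer is worth at least $\frac12v'$. Answering truthfully throughout is therefore optimal, and the entrance has value

$$\tfrac12\gamma^k\Big(\gamma^{|g|}+v\sum_{l=1}^{b-1}\mu^l\Big)+\mu^bv\,\phi(g).$$

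We take $W(g)$ to be the first term. ∎

This proof uses only (7), which holds wherever the tests lead. We may therefore direct the tests into these networks without circularity.

**(v) Tests.** A non-bare word $s$ begins with $i\,0^e\,c'$ for a unique $e\ge0$ and nonzero digits $i,c'$. Its *type* is $\sigma=(\ell,i,e,c')$, where $\ell=|s|$. There are $O(L^2)$ types. For each type and each long goal $g$ with first digit $c$, we define a candidate $x_\sigma(g)$ and a weight $w_\sigma(g)$.

- If $i=c$ and $|g|\ge\ell$, the candidate is the length-$\ell$ prefix of $g$. The weight is $\gamma^{|g|-\ell}$.
- If $i\ne c=c'$ and $|g|\ge L-e$, let $g'$ be the length-$(L-e)$ prefix of $g$. The candidate is the length-$\ell$ prefix of $E_i(g')$. The weight is $v\gamma^{|g|-(L-e)-\ell}$.
- Otherwise, both are $0$.

By the list of paths in step (iii), every $s$ of type $\sigma$ satisfies

$$A(s)=w_\sigma(g)\,\mathbf 1[s=x_\sigma(g)],$$

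and $A(s)>0$ exactly when $s=x_\sigma(g)$. Once $c$ and $|g|$ are fixed, $w_\sigma(g)$ is constant and the integer $x_\sigma(g)$ is an affine form in the digits of $g$.

Put

$$f(g)=\gamma\zeta\big(W(g)+\omega/2\big),\qquad\chi_\sigma(g)=\max\{w_\sigma(g)-f(g),0\}\le1 .$$

Values are at most one, so Lemma 3 with $\phi\equiv\frac12$ gives $f(g)\le\zeta$. For $z\in\{0,\dots,d-1\}$, $p\in\mathcal P$ and a residue $y$ modulo $p$, define

$$\phi_{\sigma,z,p,y}(g)=\frac12+\frac{\chi_\sigma(g)}{\gamma\zeta\omega q^2}\Big(2zq\,\mathbf 1[x_\sigma(g)\equiv y\bmod p]-z^2\Big).$$

The expression in parentheses has absolute value at most $2dq$. By (6), the function takes values in $[0,1]$, and so it is $p$-simple. We add one network from Lemma 3 for each such function.

Test $z$ at a word $s$ of type $\sigma$ is now defined as follows. For each $p\in\mathcal P$, it enters the network of $\phi_{\sigma,z,p,\,s\bmod p}$ with probability $\zeta/q$.

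**(vi) Exact values.** Let $h=h(g,s)$ be the number of primes $p\in\mathcal P$ with $x_\sigma(g)\equiv s\bmod p$. By Lemma 3, the discounted value of test $z$ is

$$f(g)+\chi_\sigma(g)\frac{2zh-z^2}{q^2}=f(g)+\chi_\sigma(g)\frac{h^2-(h-z)^2}{q^2}.$$

We claim that, for every long $g$ and every $s$ of type $\sigma$,

$$Z(g,s)=f(g)+\chi_\sigma(g)\,\frac{h(g,s)^2}{q^2}.\tag{9}$$

*Case A: $s=x_\sigma(g)$.* Here $h=q$. By (7), $Z(g,s)=w_\sigma(g)\ge\zeta\ge f(g)$. Hence $Z(g,s)=f(g)+\chi_\sigma(g)$, as claimed.

*Case B: $s\ne x_\sigma(g)$.* Here $h\le d-1$, so the test $z=h$ is available and $F(s)$ equals the right side of (9). We must show that digit actions do no better. Since $A(s)=0$, step (iii) bounds their discounted value by $\max\{\eta^2,\gamma\max_xF(x)\}$. For the first term,

$$F(s)\ge\gamma\zeta W(g)\ge\tfrac12\zeta\gamma^{k+L+1}=\eta^2 .$$

For the second, note that $\omega\le\mu v\le(1-\gamma)W(g)$. Thus, for every $x$,

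$$\gamma F(x)\le\gamma^2\zeta\,(W(g)+\omega)\le\gamma\zeta W(g)\le F(s).$$

So $Z(g,s)=F(s)$, which proves (9).

**(vii) Counting.** On the columns of one type, $h^2$ is a sum over pairs $(p,p')\in\mathcal P^2$. The term for $(p,p')$ indicates that $x_\sigma(g)$ and $s$ agree modulo both primes, and has rank at most $pp'$. By (9), the submatrix of long goals and non-bare words therefore has rank $O(L^2N^{4/d})$.

The remaining rows and columns come from the sink, $O(b^k)$ short words, $O(L)$ bare words, and the networks. There are $O(L^2N^{2/d})$ networks. Each has $O(LN^{2/d})$ states, because $b^k\le N^{1/(b-2)}\le N^{1/d}$.

Both $|\mathcal S\setminus X|$ and $\operatorname{rank}M^\star$ are therefore $O(L^3N^{4/d})$. Since $4/d\le38.4\,\theta<1$, we conclude that $n=(1+o(1))N$ and $\operatorname{rank}M^\star=O(n^{40\theta})$. Increasing $k$ by one multiplies $N$ by the constant $b^{b-2}$, so Lemma 2 extends the bound to all $n$. ∎
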